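# Gatekeeping Under Unknown Demand: A Bin-Packing Bound for Large Waiting Rooms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gatekeeper with a queue of waiting customers must decide how long to work on each request before transferring it. Dada, Hathaway, and Kagan find numerically that transferring when the waiting room is half full performs well across arrival intensities. We determine how far such rules can be improved as the room capacity $N$ grows and the other parameters stay fixed. We allow any number of attempts and both warm and cold transfers, assuming that the first attempt takes at least two periods and that efficient resolution plans are not tied. Regret is the largest loss in profit per period, over all intensities, relative to a firm that knows the intensity. The least regret attainable with $m$ queue-dependent rules is $(\Lambda_m+o(1))/N$, where $\Lambda_m$ solves an explicit bin-packing problem. The lower bound holds even if a supervisor who knows the intensity switches among the rules, and a policy without that knowledge attains it. With two attempts and cold transfers, the regret of the half-full rule can exceed that of the best single rule by an arbitrarily large factor. When both plans are efficient, one bit of memory reduces regret from order $1/N$ to at most $1/N^2$, up to logarithms.

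**Key words:** Gatekeepers, Finite Waiting Room, Minimax Regret, Bin Packing

## 1 Introduction

Customer service agents work from standing instructions, and the same instructions must serve on quiet days and on busy ones. When demand is light, the firm wants agents to finish requests themselves and save the expert's fee. When demand is heavy, it may want them to transfer early so that fewer customers are turned away. An instruction that refers to the queue offers a compromise, since the queue reflects demand.

Dada, Hathaway, and Kagan (2026, §5.2), henceforth DHK, examine this compromise with two resolution attempts, cold transfers, and a waiting room of six. They find that a single rule, transferring when the room is half full, earns nearly as much at each arrival intensity as the best rule for that intensity. Three observations explain both its success and its limits:

- **A few intensities are critical:** A large room absorbs almost all fluctuations unless demand nearly matches the capacity of an efficient way of handling requests.
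- **Each critical intensity needs space:** There the queue behaves like a random walk without drift. Lost profit is inversely proportional to the range over which the queue can wander while the agent's behavior stays unchanged.
- **Critical intensities compete for that space:** A queue length at which a rule prescribes early transfer is unavailable for full resolution.

These observations raise three questions. *Is half full the right threshold? Can a more elaborate queue-dependent rule do better than any threshold? What does the firm gain by keeping several rules and switching among them?*

In §3 we add a waiting room of capacity $N$ to the full live-agent model of DHK. We assume that the first attempt takes at least two periods, and impose a no-ties condition that is automatic when only cold transfers are allowed. All results concern long-run profit as $N$ grows with the other parameters fixed.

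In §4 we find the leading term of the minimax regret for any fixed number $m$ of rules. Each critical intensity becomes an item, each rule becomes a bin, and the regret is determined by when the items fit. In §5 we return to the two-attempt setting, find the best threshold, and improve on it with one bit of memory. In §6 we show that the best pair of rules may use the same rule for the lightest and the heaviest demand.

We make three contributions. First, we prove a lower bound for all queue-dependent rules, including randomized and non-monotone ones. Second, we match its leading constant with a policy that never learns more than which of its $m$ rules is active. Third, we show that the connection to bin packing is complete: every vector of item weights arises, to any accuracy, from a gatekeeper system. Computing the best constant for two rules is consequently NP-hard.

## 2 Overview and Related Literature

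### 2.1 Overview

Let $q$ be the probability of an arrival in a period. Let $R_N^*(q)$ be the optimal long-run profit per period when $q$ is known, and let $R_N^\sigma(q)$ be the profit of policy $\sigma$. The firm solves

$$
\Gamma_m(N)=\inf_{\sigma}\ \sup_{0<q\le1}\ \big[R_N^*(q)-R_N^\sigma(q)\big], \tag{1}
$$

where $\sigma$ ranges over policies that use at most $m$ rules and do not depend on $q$. We call the supremum the *regret* of $\sigma$. For the half-full rule, it corresponds to the largest distance between the two waiting-room curves in DHK's Figure 4. The agent's wage cancels in (1), so we omit it.

### 2.2 Related Research

#### Gatekeepers and Service Depth

Gatekeeper models go back to Shumsky and Pinker (2003). Hathaway et al. (2023) and DHK study transfers that respond to congestion. Alizamir et al. (2013) study sequential diagnosis under congestion, and Elmachtoub et al. (2026) choose service depth by customer type. These analyses optimize for known demand. We know of no earlier bound for DHK's half-full rule.

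#### Queue Control with Known Demand

Service-rate control is treated by George and Harrison (2001) and, for a Brownian model with a finite buffer, by Ata et al. (2005). Qu and Varma (2026) bound the congestion needed to approach a fluid benchmark. The inverse relation between cost and interval length comes from the theory of regulated Brownian motion (Harrison and Taksar 1983, Harrison 1985). Our Theorem 1 is a discrete version of that classical relation and serves only as a benchmark.

#### Queue Control with Unknown Demand

Using the queue length as a shadow price is the basis of Lyapunov optimization (Neely 2010). Huang and Neely (2011) show that much of the resulting backlog serves only to store that price, an idea close to our intuition. The nearest guarantee we know is that of Kanoria and Qian (2024), whose demand-blind policies for closed networks have a steady-state gap at most of order one over the number of supply units. For a single gatekeeper, we obtain the exact constant and a matching lower bound. Cohen et al. (2024) study a different question, the cumulative regret of learning an admission threshold from the full history.

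#### Limited Memory

Hellman and Cover (1970) show the value of rare randomized transitions in finite-memory testing, and we borrow that device in §4.3. Xu and Zhong (2020) study how memory affects stability under noisy information. Hassin and Ravner (2026) show that one bit helps in admission to an unobservable queue. Hysteresis, which we use in §5.2, is a familiar response to switching costs (Lu and Serfozo 1984). Here the queue is observable and switching is free, and hysteresis serves to remember demand.

## 3 Waiting-Room Model

### 3.1 Resolution Process

Time is discrete. In each period, independently, a customer arrives with probability $q$ and an expert is available with probability $a>0$. Each admitted customer yields revenue $r>0$.

The agent tries up to $S$ solutions in a fixed order. Attempt $s$ lasts $\tau_s\ge1$ periods and has conditional success probability $\rho_s$, where $0<\rho_s<1$ for $s<S$ and $\rho_S=1$. Let $M=\sum_s\tau_s$. After a failure the agent has three options.

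**Continue:** Start the next attempt.

**Warm Transfer:** Pay $c^w>0$, wait until an expert is available, and spend $\tau_w$ periods on the handoff.

**Cold Transfer:** Pay $c^c>c^w$ and become free at once.

Let $Q$ count the waiting customers together with any current arrival. A free agent starts a service whenever $Q\ge1$. Any customer who is then left without one of the $N$ waiting places is lost. Customers do not abandon, and waiting is not charged. In the *cold-only* model, warm transfers and expert availability are removed.

### 3.2 Plans and Critical Intensities

A *plan* is a deterministic way of handling one request that ignores the queue. Its choices may depend on the attempt number and on the expert availability observed during that service. We identify plans that act alike with probability one. There are finitely many plans. Plan $d$ occupies the agent for a random time $T_d$ with mean $t_d$, and has expected net revenue $g_d$.

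Let $G$ be the smallest nondecreasing concave function on $[0,\infty)$ with $G(0)=0$ and $G(t_d)\ge g_d$ for every plan. Write its linear pieces as $y_j+\beta_jt$ for $j=0,\dots,K$, so that

$$
\beta_0>\dots>\beta_K=0,\qquad 0=y_0<\dots<y_K=r.
$$

Pieces $k-1$ and $k$ meet at corner $k$. The following two assumptions hold throughout.

**Assumption 1.** $\tau_1\ge2$.

**Assumption 2.** Each corner of $G$ is attained by only one plan.

Assumption 2 always holds in the cold-only model, where the plans are the $S$ possible stopping points and have distinct means.

We call the plan at corner $k$ the *efficient plan* $k$, so that $t_1<\dots<t_K$. Its *critical intensity* is $q_k=1/t_k$, and its *weight* is

$$
\alpha_k=\tfrac12\kappa_kv_k,\qquad\text{where}\quad \kappa_k=\beta_{k-1}-\beta_k,\quad v_k=\frac{E[T_k(T_k-1)]}{t_k^2}. \tag{2}
$$

Here $\kappa_k$ measures the cost of alternately speeding up and slowing down around plan $k$. The factor $v_k$ is the variance of the number of arrivals during a service at intensity $q_k$.

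### 3.3 Scripts and Policies

The *level* of a service is the number $n\in\{0,\dots,N\}$ of customers left waiting when it starts. A *script* is any rule that chooses actions from the level, everything observed since the service started, and fresh randomness. A script may depend on $N$ and on every parameter except $q$. It need not be monotone or use efficient plans.

An *$m$-script policy* consists of at most $m$ scripts and a time-invariant switching rule. Before each service, this rule picks a script, possibly at random. It may use the previous script, the previous level, and what has happened since the previous service started. The policy is *blind* if this is all it uses, and *informed* if the switching rule may also use $q$. Problem (1) ranges over blind policies. All systems start empty.

We write $\tilde O(x)$ for a quantity bounded in absolute value by $Cx(\ln N)^C$. The constant $C$ may depend on $m$ and the fixed parameters, but not on $q$ or the policy. We also set $H=\lceil\ln^2N\rceil$.

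## 4 Policy Analysis

We first evaluate the benchmark, then derive the lower bound, and finally construct a policy that attains it. All proofs are in the electronic companion that follows the references.

### 4.1 Known Arrival Intensity

Let $\bar R(q)=qG(1/q)$. This is the profit that would be available if fluctuations could be ignored.

**THEOREM 1** *For every $q$, $R_N^*(q)\le\bar R(q)$. At each critical intensity,*

$$
R_N^*(q_k)=\bar R(q_k)-\alpha_k/N+\tilde O(N^{-2}).
$$

A firm that knows $q=q_k$ follows plan $k$ over almost the whole room. If it does so over only a fraction $\theta$ of the room, its loss rises to about $\alpha_k/(\theta N)$. To keep the additional loss within $\Lambda/N$, it needs the fraction

$$
\theta_k(\Lambda)=\frac{\alpha_k}{\alpha_k+\Lambda}.
$$

This suggests the definition

$$
\Lambda_m=\min\big\{\Lambda\ge0:\ \text{items of sizes }\theta_1(\Lambda),\dots,\theta_K(\Lambda)\text{ fit into }m\text{ bins of size }1\big\}. \tag{3}
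$$

In particular, $\Lambda_1$ solves $\sum_k\theta_k(\Lambda)=1$, and $\Lambda_m=0$ exactly when $m\ge K$.

### 4.2 Lower Bound

**THEOREM 2** *Every $m$-script policy $\sigma$, blind or informed, satisfies*

$$
\max_{k}\big[R_N^*(q_k)-R_N^\sigma(q_k)\big]\ \ge\ \Lambda_m/N-\tilde O(N^{-3/2}).
$$

*The same holds when both the maximum and the items in (3) are restricted to a nonempty subset of the efficient plans.*

The difficulty is that a policy may scatter the levels devoted to a plan across the room and across scripts. We show that scattering does not help. The loss at $q_k$ is governed by the longest stretch of levels in which plan $k$ is almost always available from some script. Apart from short overlaps, at most $m$ such stretches can cover the same level. They can therefore be sorted into $m$ families of nearly disjoint intervals, which is a packing.

### 4.3 A Policy That Attains the Bound

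Choose integers $N=b_0>b_1>\dots>b_K=0$ whose differences $W_k=b_{k-1}-b_k$ are all at least $2H$. We call $[b_k,b_{k-1}]$ *band* $k$. The associated *band script* follows plan $k$, where $k$ is the smallest index with $n\ge b_k$.

Take a packing that attains (3), and build one band script for each nonempty bin.

- **Wide bands:** If item $k$ is in the bin, band $k$ has width $\lfloor\theta_k(\Lambda_m)(N-2KH)\rfloor$. Unused space is added to one of these bands.
- **Narrow bands:** Every other band has width $2H$.
- **Switching:** After a service that starts at the midpoint $b_k+H$ of a narrow band, switch with probability $N^{-2}$ to the script in which band $k$ is wide.

**THEOREM 3** *This blind policy has regret at most $\Lambda_m/N+\tilde O(N^{-2})$. Consequently,*

$$
\lim_{N\to\infty}N\,\Gamma_m(N)=\Lambda_m .
$$

Near a critical intensity, the queue drifts toward the appropriate band. If that band is narrow, the queue visits its midpoint and eventually triggers a switch. If it is wide, the queue almost never reaches a trigger.

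Theorems 2 and 3 have two implications. Regret $o(1/N)$ is attainable if and only if $m\ge K$. Also, a supervisor who knows demand cannot improve the leading constant without adding scripts.

## 5 Heuristics

### 5.1 The Half-Full Rule

Consider DHK's cold-only model with $S=2$. Both plans are efficient exactly when

$$
\frac{r-(1-\rho_1)c^c}{\tau_1}>\frac{c^c}{\tau_2}. \tag{4}
$$

The two sides of (4) are then $\beta_0$ and $\beta_1$. Plan 1 transfers after the first failure, and plan 2 never transfers.

**THEOREM 4** *In the cold-only model with $S=2$, suppose (4) holds and fix $0<\phi<1$. The rule "transfer when $Q\ge\phi N$" has regret*

$$
\frac1N\max\Big\{\alpha_1\frac{\phi}{1-\phi},\ \alpha_2\frac{1-\phi}{\phi}\Big\}+\tilde O(N^{-3/2}).
$$

*The half-full rule thus has leading constant $\max\{\alpha_1,\alpha_2\}$. The best constant over all single scripts is $\Lambda_1=\sqrt{\alpha_1\alpha_2}$, and it is attained at*

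$$
\phi^*=\frac{\sqrt{\alpha_2}}{\sqrt{\alpha_1}+\sqrt{\alpha_2}}.
$$

This supports DHK's finding, since no single script improves on the order $1/N$. Half full has the best constant, however, only when the two weights are equal.

### 5.2 One Bit of Memory

When $K=2$, switching needs no randomization. Let script 1 be the band script with $b_1=2H$, and let script 2 be the one with $b_1=N-2H$. Switch to script 2 after a service that starts at a level $n\le H$. Switch to script 1 after a service that starts at a level $n\ge N-H$.

**THEOREM 5** *If $K=2$, this deterministic blind policy has regret $\tilde O(N^{-2})$.*

In the setting of §5.1, the agent remembers whether the room was last nearly full or nearly empty. In the first case the agent transfers unless the queue is very short. In the second the agent transfers only if it is very long. The thresholds depend only on $N$.

## 6 Application to Script Design

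### 6.1 Which Intensities Should Share a Script?

A natural two-script design is *peak/off-peak*: an informed supervisor uses one script when $q$ is above a cutoff and the other when it is not. This restricts each bin to consecutive items. The next theorem shows that the restriction can be costly.

**THEOREM 6a** *For any positive rationals $\alpha_1^0,\dots,\alpha_K^0$ and rational $0<\epsilon<1$, one can construct in polynomial time a cold-only instance with $S=K$ attempts and $K$ efficient plans such that $1-\epsilon\le\alpha_k/\alpha_k^0\le1/(1-\epsilon)$ for every $k$.*

**THEOREM 6b** *Over cold-only instances with $S=K=2$, the ratio of the half-full rule's leading constant to $\Lambda_1$ is unbounded. Over those with $S=K=3$, the ratio of the best peak/off-peak constant to $\Lambda_2$ is unbounded.*

**THEOREM 6c** *Given a cold-only instance and a rational $x$, it is NP-hard to decide whether $\Lambda_2\le x$.*

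### 6.2 Numerical Illustration

We take $r=20$, $\tau_1=6$, $\tau_2=15$, and $\rho_1=0.7$ from DHK's §6.6, allow only cold transfers, and vary $c^c$. Equation (2) gives $\alpha_1=(200-7c^c)/144$ and $\alpha_2=2c^c/45$.

**Table 1: Best Threshold and Limits of $N\times$ Regret**

| $c^c$ | Best threshold $\phi^*$ | Half-full rule | Best single script | One bit |
|---|---|---|---|---|
| 5 | 0.31 | 1.146 | 0.505 | 0 |
| 15 | 0.50 | 0.667 | 0.663 | 0 |
| 25 | 0.72 | 1.111 | 0.439 | 0 |

Half full is almost the best single script at the intermediate cost. At the other two costs, moving the threshold removes more than half of the limiting regret.

For three attempts, take handling times $(2,2,40)$, success probabilities $(0.3,0.25,1)$, and $r=c^c=20$. The weights are approximately $(0.125,0.779,0.418)$. Every peak/off-peak design has constant at least $\sqrt{\alpha_1\alpha_2}\approx0.312$. Using one script for intermediate demand and the other for both extremes achieves $\sqrt{\alpha_1\alpha_3}\approx0.229$.

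## 7 Conclusion

A queue-dependent transfer rule uses the waiting room both to absorb fluctuations and to detect the level of demand. In a large room, the cost of this double use is given by a bin-packing problem. Its solution identifies the best replacement for the half-full rule and the value of each additional rule.

Our results are asymptotic, so they do not rank rules in a room as small as DHK's. They also concern a constant intensity and do not bound the time a policy needs to adapt. Time-varying demand, abandonment, and waiting costs are natural next steps.

# Electronic Companion

Throughout, $N$ is large, and $c,C$ denote positive constants that may change from line to line. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly in $q$ and in the policies under consideration. We write $\nu$ for a negligible term.

## EC.1 Service Cycles

A *cycle* runs from one service start to the next. Let $(n,i)$ be its level and script, and $(n',i')$ those of the next cycle. These pairs form a finite Markov chain.

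Let $T$ be the service duration. Let $B$ count the arrivals at the $T$ period starts that follow the start of service, and let $L$ count those who are lost. Let $U$ indicate that the agent goes idle, which happens exactly when $n=B=0$. Then

$$
\Delta:=n'-n=B-1+U-L,\qquad -1\le\Delta\le T,
$$

and $L=0$ if $n+T\le N$.

Fix $(n,i)$, the next $M$ arrival indicators, and the script's randomness. The script then acts as a plan, which we denote by $D$. This random plan is independent of the attempt outcomes and of expert availability during the service. Its conditional mean duration and revenue are therefore $t_D$ and $g_D$. Wald's identity gives the *drift*

$$
E[\Delta\mid n,i]=E[qt_D-1+U-L\mid n,i]. \tag{EC.1}
$$

From now on, $E$ and $P$ refer to a stationary distribution of the chain. Since $E\Delta=0$, the mean cycle length is $Et_D+EU/q=(1+EL)/q$. The corresponding profit rate is

$$
R=\frac{qEg_D}{1+EL},\qquad\text{with}\quad qEt_D+EU=1+EL. \tag{EC.2}
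$$

Long-run profit is an average of these rates over recurrent classes, so it suffices to prove bounds for every stationary distribution. For known $q$, the control problem is a finite Markov decision process and has a stationary optimal policy (Puterman 1994, Chapter 9). Hence $R_N^*(q)$ is attained by a single script chosen for that $q$.

The duration $T$ is at most $M+\tau_w$ plus a geometric wait, so $E[e^{cT}\mid n,i]\le C$. Call a cycle *long* if $T>H/2$. Long cycles contribute negligibly to the expectation of any quantity bounded by a polynomial in $N$ and $T$.

Let $E_i$ and $P_i$ denote expectation and probability restricted to cycles that use script $i$, without normalization. Let $\mu_i$ be the probability of such a cycle. Let $f_i$ be the probability that a cycle uses script $i$ and the next does not. By stationarity, $f_i$ is also the probability of switching into $i$.

A cycle *crosses* level $x$ if exactly one of $n,n'$ is at least $x$.

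**LEMMA EC.1** *For every function $h$ on the levels,*

$$
|E_i[h(n')-h(n)]|\le f_i(\max h-\min h).
$$

*Moreover, $P_i(\text{cross }x)\le2P_i(n=x)+f_i$. Both statements hold for $E$ and $P$ with $f_i$ replaced by zero.*

*Proof.* By stationarity, $E_i[h(n)]=E[h(n');\,i'=i]$. The difference is thus the expectation of $h(n')$ on switches out of $i$ minus its expectation on switches into $i$. Both events have probability $f_i$.

Taking $h(n)=\mathbf 1\{n\ge x\}$ shows that the probabilities of upward and downward crossings differ by at most $f_i$. A downward crossing requires $n=x$, because $\Delta\ge-1$. The unrestricted statements follow directly from stationarity. ∎

The next lemma is a standard drift estimate in the spirit of Hajek (1982).

**LEMMA EC.2** *Suppose the drift under script $i$ is at most $-\eta$ at all levels above $x$, where $0<\eta\le1$. Then, for $\ell>0$,*

$$
P_i(n\ge x+\ell)\le C\eta^{-1}\big(e^{-c\eta\ell}+Nf_i\big).
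$$

*The same bound holds for $P_i(n\le x-\ell)$ if the drift is at least $\eta$ at all levels below $x$. If the hypothesis holds for every script, the bound holds for $P$ with $f_i$ replaced by zero.*

*Proof.* Let $\lambda=c\eta$, let $p(z)=\min\{1,e^{\lambda(z-x-\ell)}\}$, and let $h'=p$. Since $\ln p$ is $\lambda$-Lipschitz,

$$
h(n')-h(n)\le p(n)\big(\Delta+\lambda T^2e^{\lambda T}\big).
$$

For small $c$, the conditional mean of the right side is at most $-\eta p(n)/2$ when $n>x$. It is at most $Ce^{-\lambda\ell}$ when $n\le x$. Now apply Lemma EC.1, noting that $h$ varies by at most $N$. The lower tail is symmetric. ∎

## EC.2 Accounting for Lost Profit

Fix $k$, and let $\mathcal Q_k$ be the set of $q\in(0,1]$ for which $q_k$ is a nearest critical intensity. These sets cover $(0,1]$. For $q\in\mathcal Q_k$, define $\delta=qt_k-1$, $\delta^+=\max\{\delta,0\}$, and

$$
Z_j=q(y_j+\beta_jt_D-g_D)+\beta_jU+qy_jL,\qquad u=Z_{k-1}/\kappa_k,\qquad w=Z_k/\kappa_k .
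$$

Every term of $Z_j$ is nonnegative, and $u+w\le CT$. Informally, $u$ and $w$ measure upward and downward pushes on the queue relative to plan $k$. Let $\chi=u$ if $\delta\ge0$, and $\chi=w$ otherwise.

By (EC.2), $EZ_j=(qy_j+\beta_j-R)(1+EL)$. The point $1/q$ lies under piece $k-1$ of $G$ if $\delta\ge0$, and under piece $k$ otherwise. Therefore

$$
\bar R(q)-R=\frac{\kappa_kE\chi}{1+EL}. \tag{EC.3}
$$

Since $y_k-y_{k-1}=\kappa_kt_k$, we have $u-w=q(t_D-t_k)+U-(1+\delta)L$. Thus (EC.1) becomes

$$
E[\Delta\mid n,i]=\delta+E[u-w+\delta L\mid n,i]. \tag{EC.4}
$$

Suppose now that $|\delta|\le1/2$. By Assumption 2, only plan $k$ lies on both pieces $k-1$ and $k$. As there are finitely many plans,

$$
L\le Cw,\qquad\text{and}\qquad u+w\ge c\ \text{ unless } D=k \text{ and } U=L=0. \tag{EC.5}
$$

Let $\xi+1$ be the number of arrivals during the service if plan $k$ were followed on the same sample path. Then $E[\xi^2\mid n,i]=(1+\delta)^2v_k-\delta$. By (EC.5), $\Delta\ne\xi$ implies $u+w\ge c$. Discarding the cases in which $T$ or $T_k$ exceeds $H/2$ gives

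$$
E[\Delta^2\mid n,i]=v_k+O(|\delta|)+\tilde O\big(E[u+w\mid n,i]\big)+\nu. \tag{EC.6}
$$

For an interval $I=[x_0,x_0+W]$, put $\gamma=2\delta/v_k$ and

$$
\Phi(W)=\frac{\delta}{1-e^{-\gamma W}},\qquad p(x)=\frac{1-e^{-\gamma(x-x_0)}}{1-e^{-\gamma W}}\quad(x\in I).
$$

Set $p=0$ to the left of $I$ and $p=1$ to its right. At $\delta=0$ take limits, so that $\Phi(W)=v_k/(2W)$. The function $\Phi$ is the overflow rate of regulated Brownian motion (Harrison 1985). Direct calculation gives

$$
0\le\Phi(W)-\delta^+\le\frac{v_k}{2W},\qquad
0\le-\Phi'(W)=\frac{v_k}{2}\Big(\frac{\gamma/2}{\sinh(\gamma W/2)}\Big)^2\le\frac{v_k}{2W^2}. \tag{EC.7}
$$

**LEMMA EC.3** *Let $|\delta|\le H/N$ and $W\ge cN$. Suppose that $f_i$ is negligible and that, under script $i$, $D\ne k$ whenever $n\notin I$. Then*

$$
\mu_i\Phi(W)+E_i[p(n)(u-w)]=\tilde O\big(N^{-1}E_i[u+w]+N^{-2}\big).
$$

*Proof.* Define $\hat p(x)=2(\Phi(W)-\delta p(x))/v_k$ for all $x$. By (EC.7), $\hat p=\tilde O(1/N)$. On $I$ we have $p'=\hat p$ and $p''=-\gamma p'=\tilde O(N^{-2})$. With $h'=p$, write

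$$
h(n')-h(n)=p(n)\Delta+\tfrac12\hat p(n)\Delta^2+\text{remainder}.
$$

The remainder is $\tilde O(T^3/N^2)$ if both $n$ and $n'$ lie in $I$, and $\tilde O(T^2/N)$ otherwise. By Lemma EC.1 and (EC.5), the second case has $P_i$-probability at most $2P_i(n\notin I)+f_i\le CE_i[u+w]+\nu$.

Now take $E_i$. The left side is negligible by Lemma EC.1. On the right, discard long cycles in the remainder, and use (EC.4), (EC.5), (EC.6), and the identity $\delta p+v_k\hat p/2=\Phi(W)$. ∎

## EC.3 Band Scripts

We use only the following properties of a band script. It employs efficient plans, its bands have width at least $2H$, and for every $j$,

$$
D\le j\ \text{ if } n\ge b_j,\qquad D\ge j\ \text{ if } n<b_{j-1}-M. \tag{EC.8}
$$

The rule in Theorem 4 has these properties with $b_1=\lceil\phi N\rceil$, because $n\le Q\le n+M$ at its decision time. We count it as a band script.

Let $q\in\mathcal Q_k$. Then $qt_{k-1}-1\le-c$ and $qt_{k+1}-1\ge c$ whenever these plans exist. Also, $U=0$ at positive levels, and $E[L\mid n,i]$ is negligible for $n\le N-H$. By (EC.1) and (EC.8), the drift is

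$$
\le-c\ \text{ for } n>b_{k-1},\qquad \ge c\ \text{ for } n<b_k-M, \tag{EC.9}
$$

$$
\le\delta\ \text{ for } n>b_k,\qquad \ge\delta-\nu\ \text{ for } n<b_{k-1}-H. \tag{EC.10}
$$

Call a cycle *far* if $n\ge b_{k-1}+H$ or $n\le b_k-H$. Lemma EC.2 and (EC.9) give

$$
P_i(\text{far})\le\nu+CNf_i. \tag{EC.11}
$$

Call a cycle *regular* if it is neither far nor long. Because bands have width at least $2H$, a regular cycle has $D\in\{k-1,k,k+1\}$. It also has $U=0$ unless $k=K$, and $L=0$ unless $k=1$. Recall that $y_0=\beta_K=0$, that plans $k-1$ and $k$ lie on piece $k-1$, and that plans $k$ and $k+1$ lie on piece $k$. Hence, on regular cycles,

$$
u=0\ \text{ if } n>b_k,\qquad w=0\ \text{ if } n<b_{k-1}-H. \tag{EC.12}
$$

**LEMMA EC.4** *Let $q\in\mathcal Q_k$, and let $i$ be a band script with $f_i$ negligible.*

*(a) If $W_k\ge cN$ and $|\delta|\le H/N$, then $E_i\chi\le\Phi(W_k)-\delta^++\tilde O(N^{-2})$.*

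*(b) If $W_k\ge cN$ and $|\delta|>H/N$, then $E_i\chi$ is negligible.*

*(c) If $P_i(n=b_k+H)$ is negligible, then $E_i\chi$ is negligible.*

*Proof.* By (EC.11), cycles that are not regular contribute negligibly.

(a) Lemma EC.3 applies with $I=[b_k-M,b_{k-1}]$ and $W=W_k+M$. On regular cycles, (EC.12) gives $p(n)u=\tilde O(u/N)$ and $(1-p(n))w=\tilde O(w/N)$. Thus

$$
E_iw=\mu_i\Phi(W)+\tilde O\big(N^{-1}E_i[u+w]+N^{-2}\big).
$$

By Lemma EC.1, $E_i\Delta$ is negligible. Equations (EC.4) and (EC.5) then give $E_iu=\mu_i(\Phi(W)-\delta)$, with an error of the same form.

Adding the two equations shows that $E_i[u+w]=\tilde O(1/N)$. Hence $E_i\chi=\mu_i(\Phi(W)-\delta^+)+\tilde O(N^{-2})$, and (EC.7) yields the claim.

(b) Apply Lemma EC.2 to (EC.10), with $\eta=H/(2N)$ and $\ell=W_k-H$. If $\delta>0$, then $P_i(n\le b_k)$ is negligible. If $\delta<0$, then $P_i(n\ge b_{k-1}-H)$ is negligible. Conclude by (EC.12).

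(c) Let $x=b_k+H$, so that $b_k<x\le b_{k-1}-H$. By Lemma EC.1, crossings of $x$ have negligible $P_i$-probability.

Suppose $\delta\ge0$. Lemma EC.1 with $h(n)=n^2\mathbf 1\{n<x\}$ shows that $E_i[2n\Delta+\Delta^2;\,n<x]$ is negligible. At these levels the drift is at least $-\nu$. Assumption 1 gives $P(B\ge2\mid n,i)\ge q^2\ge q_k^2$, so $E[\Delta^2\mid n,i]\ge c$. Thus $P_i(n<x)$ is negligible, and so is $E_iu$ by (EC.12).

Suppose $\delta<0$. Using $h(n)=(N-n)^2\mathbf 1\{n\ge x\}$ shows that $E_i[-2(N-n)\Delta+\Delta^2;\,n\ge x]$ is negligible. At these levels the drift is negative. Conditionally on $(n,i)$,

$$
P(\Delta=-1)\ge P(B=0)=1-EB+E(B-1)^+\ge|\delta|+q^2\ge c,
$$

where the last step uses $q=q_k(1+\delta)$. Thus $P_i(n\ge x)$ is negligible, and so is $E_iw$ by (EC.12). ∎

## EC.4 Proofs of Theorems 1, 3, and 5

**Proof of Theorem 1.** Equation (EC.3) gives $R_N^*\le\bar R$.

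Let $|\delta|\le H/N$, and apply Lemma EC.3 to an optimal script with $I=[0,N]$. Since $0\le p\le1$,

$$
Ew\ge\Phi(N)-\tilde O\big(N^{-1}E[u+w]+N^{-2}\big).
$$

By (EC.4) and (EC.5), $Eu=Ew-\delta(1+EL)\le CEw+|\delta|$. Hence $Ew\ge\Phi(N)-\tilde O(N^{-2})$. The same identity gives

$$
\frac{E\chi}{1+EL}=\frac{Ew}{1+EL}-\delta^+\ge\frac{Ew}{1+CEw}-\delta^+.
$$

The right side increases in $Ew$, so (EC.3) yields

$$
\bar R(q)-R_N^*(q)\ge\kappa_k\big(\Phi(N)-\delta^+\big)-\tilde O(N^{-2}). \tag{EC.13}
$$

At $q_k$, the main term is $\alpha_k/N$. For the reverse inequality, apply (EC.3) and Lemma EC.4(a) to the single band script with $W_k=N-2(K-1)H$. ∎

**LEMMA EC.5** *Let $q\in\mathcal Q_k$, and consider a policy made of band scripts, with every $f_i$ negligible. Suppose that band $k$ has width $W_k\ge cN$ in one script. Suppose also that in every other script $i$, with its own boundaries, $P_i(n=b_k+H)$ is negligible. Then*

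$$
R_N^*(q)-R\le\alpha_k\Big(\frac1{W_k}-\frac1N\Big)+\tilde O(N^{-2}).
$$

*Proof.* By (EC.3), $\bar R-R\le\kappa_k\sum_iE_i\chi$. If $|\delta|>H/N$, this is negligible by Lemma EC.4(b,c).

Otherwise, Lemma EC.4(a,c) and (EC.13) give $R_N^*-R\le\kappa_k(\Phi(W_k)-\Phi(N))+\tilde O(N^{-2})$. Integrate the derivative bound in (EC.7) from $W_k$ to $N$. ∎

**Proof of Theorem 3.** Let $q\in\mathcal Q_k$, and let $i^*$ be the script in which band $k$ is wide. In every script, a cycle that starts at the midpoint of a narrow band $j\ne k$ is far. By (EC.11),

$$
f_{i^*}\le N^{-2}P_{i^*}(\text{far})\le\nu+Cf_{i^*}/N,
$$

so $f_{i^*}$ is negligible.

Now take $i\ne i^*$. Switches into $i^*$ have total probability $f_{i^*}$, so $P_i(n=b_k+H)\le N^2f_{i^*}$ is negligible. Furthermore,

$$
f_i\le N^{-2}\big[P_i(n=b_k+H)+P_i(\text{far})\big]\le\nu+Cf_i/N,
$$

so $f_i$ is negligible too.

Lemma EC.5 now applies with $W_k\ge\theta_k(\Lambda_m)N-O(H)$. Since $\alpha_k(1/\theta_k(\Lambda_m)-1)=\Lambda_m$, the regret bound follows. Together with Theorem 2, proved below, it gives the limit. ∎

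**Proof of Theorem 5.** With two scripts, $f_1=f_2$.

Let $q\in\mathcal Q_2$. By (EC.9), both scripts have drift at most $-c$ above $N-2H$. Lemma EC.2, applied to the whole chain, shows that $f_2\le P(n\ge N-H)$ is negligible. Hence so is $P_1(n=H)\le f_1$.

Let $q\in\mathcal Q_1$. Both scripts have drift at least $c$ below $2H-M$. Thus $f_1\le P(n\le H)$ is negligible, and so is $P_2(n=N-H)\le f_2$.

In either case, Lemma EC.5 applies with $W_k=N-2H$. ∎

## EC.5 Proofs of Theorems 2 and 4

Consider an arbitrary $m$-script policy. Say that script $i$ *assigns* level $n$ to plan $k$ if $P(D=k\mid n,i)>1/2$ when the arrival probability is $1/2$. A script assigns each level to at most one plan. Call a level a *$k$-gap* if no script assigns it to $k$. These notions depend on neither the true intensity nor the switching rule.

The plan $D$ depends on only $M$ arrival indicators, and $q_k\le1/2$. At intensity $q_k$, every script therefore has $P(D\ne k\mid n,i)\ge(2q_k)^M/2$ at a $k$-gap. By (EC.5),

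$$
P(n\text{ is a }k\text{-gap})\le CE[u+w]. \tag{EC.14}
$$

Let $J=\lceil\sqrt N\rceil$.

**LEMMA EC.6** *Let $W$ be an integer with $J\le W\le N+1$. If every $W$ consecutive levels include at least $J$ $k$-gaps, then at intensity $q_k$,*

$$
\bar R(q_k)-R\ge\frac{\alpha_k}{W}\big(1-\tilde O(N^{-1/2})\big).
$$

*Proof.* Define a right-continuous sawtooth function $p$ on $[0,N]$. It starts at $p(0)=0$ and rises with slope $1/W$. At $x-\frac12$, for each $k$-gap $x\ge1$, it drops by $1/J$, or to zero if its value is smaller than $1/J$.

We claim that $0\le p\le1$. Given $z$, let $z_0\le z$ be the last point at which $p$ vanishes. All drops in $(z_0,z]$ have full size. By hypothesis there are at least $J\lfloor(z-z_0)/W\rfloor$ of them. Therefore

$$
p(z)\le\frac{z-z_0}{W}-\Big\lfloor\frac{z-z_0}{W}\Big\rfloor\le1.
$$

Let $h(z)=\int_0^zp$. Each drop between $n$ and $n'$ changes $h(n')-h(n)$ by at most $T/J$. Thus

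$$
h(n')-h(n)\ge p(n)\Delta+\frac{\Delta^2}{2W}-\frac TJ\,\#\{k\text{-gaps crossed}\}.
$$

By Lemma EC.1 and (EC.14), the expected number of gaps crossed is at most $CE[u+w]$. Since $\delta=0$, (EC.4) gives $Eu=Ew$ and $E[p(n)\Delta]\ge-Ew$. Take expectations, discard long cycles in the last term, and use (EC.6) with $W\ge J$:

$$
0\ge-Ew+\frac{v_k}{2W}-\tilde O(Ew/J)-\nu.
$$

Hence $Ew\ge\frac{v_k}{2W}(1-\tilde O(1/J))$. Finally, (EC.3) and (EC.5) give $\bar R-R\ge\kappa_kEw/(1+CEw)$, which proves the claim. ∎

**Proof of Theorem 2.** Let $\Lambda=N\max_k[R_N^*(q_k)-R_N^\sigma(q_k)]\ge0$. We may assume $\Lambda<\Lambda_m$.

*Step 1: Each plan needs a long interval.* Let $I_k$ be a longest run of consecutive levels containing fewer than $J$ $k$-gaps. By Theorem 1,

$$
\bar R(q_k)-R_N^\sigma(q_k)\le(\alpha_k+\Lambda)/N+\tilde O(N^{-2}).
$$

If $|I_k|\le N$, apply Lemma EC.6 with $W=|I_k|+1$ to obtain

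$$
|I_k|\ge\theta_k(\Lambda)N-\tilde O(\sqrt N).
$$

This also holds trivially if $|I_k|=N+1$.

*Step 2: At most $m$ trimmed intervals overlap.* Delete the top $(m+1)J$ levels of each $I_k$. Suppose some level lies in $m+1$ trimmed intervals. The corresponding original intervals then share more than $(m+1)J$ levels.

The scripts assign each level to at most $m$ plans, so each shared level is a gap for one of these $m+1$ plans. Some $I_k$ would thus contain more than $J$ $k$-gaps, a contradiction.

*Step 3: The intervals give a packing.* Process the trimmed intervals in order of their left endpoints. Each meets at most $m-1$ earlier intervals, so they can be placed greedily into $m$ groups of disjoint intervals. Every resulting group $\mathcal G$ satisfies

$$
\sum_{k\in\mathcal G}\theta_k(\Lambda)\le1+\tilde O(N^{-1/2}).
$$

By the minimality of $\Lambda_m>0$, some group has $\sum_{k\in\mathcal G}\theta_k(\Lambda_m)\ge1$. Each $\theta_k$ has derivative at most $-c$ on $[0,\Lambda_m]$. Hence $\Lambda_m-\Lambda=\tilde O(N^{-1/2})$.

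The argument is unchanged when $k$ ranges over a subset. ∎

**Proof of Theorem 4.** The rule is a band script with $W_2=\lceil\phi N\rceil$ and $W_1=N-W_2$. Lemma EC.5 gives the upper bound.

Every level outside $[b_k-M,b_{k-1}]$ is a $k$-gap. Lemma EC.6 with $W=W_k+M+1+J$, together with Theorem 1, gives the matching lower bound at $q_k$.

The two terms in the maximum are equal at $\phi^*$, where their value is $\sqrt{\alpha_1\alpha_2}$. This number solves $\theta_1(\Lambda)+\theta_2(\Lambda)=1$. By Theorem 2, it is optimal among all single scripts. ∎

## EC.6 Proof of Theorem 6

**Part a.** Set $\beta_j=2\sum_{k>j}\alpha_k^0$ for $j=0,\dots,K$. Let $\tau$ be the smallest multiple of the numerator of $\beta_{K-1}$ that is at least $\max\{2,K\beta_0\}/\epsilon$. Define

$$
r=c^c=\tau^2,\qquad \tau_s=\tau,\ \ \rho_s=\beta_{s-1}/\tau\quad(s<K),\qquad \tau_K=\tau^2/\beta_{K-1},\ \ \rho_K=1.
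$$

These numbers have polynomial bit length. Let plan $s$ stop after attempt $s$, and put $t_0=g_0=0$. Then

$$
\frac{g_s-g_{s-1}}{t_s-t_{s-1}}=\frac{c^c\rho_s}{\tau_s}=\beta_{s-1}.
$$

All $K$ plans are therefore efficient, and $\alpha_k=\alpha_k^0v_k$.

The duration $T_k$ equals its maximum $\hat T_k$ with probability at least $1-\sum_{s<K}\rho_s\ge1-\epsilon$. Since $t_k^2\le ET_k^2\le\hat T_kt_k$ and $t_k\ge\tau$,

$$
1-\epsilon\le1-\frac1{t_k}\le v_k\le\frac{\hat T_k}{t_k}\le\frac1{1-\epsilon}.
$$

**Part b.** For $K=2$, Theorem 4 gives the ratio $\sqrt{\max\{\alpha_1/\alpha_2,\alpha_2/\alpha_1\}}$. This is unbounded by part a.

For $K=3$, a peak/off-peak design uses a single script at $q_2$ and at one of $q_1,q_3$. The subset version of Theorem 2, with $m=1$, bounds its constant below by $\sqrt{\alpha_2\min\{\alpha_1,\alpha_3\}}$. In contrast, $0<\Lambda_2\le\sqrt{\alpha_1\alpha_3}$. Apply part a to the weights $(1,x,1)$ and let $x\to\infty$.

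**Part c.** We reduce from PARTITION, which is NP-complete (Karp 1972): given positive integers $e_1,\dots,e_K$ with sum $2\bar e$, decide whether a subset sums to $\bar e$. We may assume that $\bar e$ is an integer and that every $e_k<\bar e$.

Set $\alpha_k^0=e_k/(\bar e-e_k)$. For these weights, $\theta_k(1)=e_k/\bar e$. If a partition exists, then $\Lambda_2\le1$. Otherwise, every division into two groups has a group with $\sum\theta_k(1)\ge1+1/\bar e$. Since $\theta_k(\Lambda)\ge\theta_k(1)/\Lambda$ for $\Lambda\ge1$, it follows that $\Lambda_2\ge1+1/\bar e$.

By (3), $\Lambda_2$ is nondecreasing and homogeneous of degree one in the weights. Apply part a with $\epsilon=1/(10\bar e)$. The resulting instance has $\Lambda_2\le1+1/(9\bar e)$ if a partition exists, and $\Lambda_2\ge1+4/(5\bar e)$ otherwise. Comparing $\Lambda_2$ with $1+1/(2\bar e)$ therefore decides PARTITION. ∎
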